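# SHARP RATES OF CONTROLLED PROXIMAL PROCESSES WITH NONNEGATIVE WEIGHTS FOR BILINEAR SADDLE PROBLEMS

Claude

*Autonomous unpublished manuscript*

Descent in one variable combined with ascent in the other need not lead to a saddle point: for $L(x,p)=\omega xp$ the trajectory is a circle. Antipin [1] restored convergence by adding a feedback, by derivative or by residual, to the argument of the proximal operator. The same example shows that this convergence can be slow. With unit proximal parameter, an iteration controlled by the derivative multiplies the distance to the origin by $(1+\omega^2)^{-1/2}$. For $\omega=N^{-1/2}$, the gradient after $N$ iterations is still of order $N^{-1/2}$.

The processes of [1] share two features. Each variable moves along its own descent or ascent direction with a nonnegative weight, and the control is a bounded multiple $K$ of the residuals. We keep these two features and free everything else. The weights may be arbitrarily large, may involve the whole past, may differ for the two variables, and may be chosen adaptively.

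For unconstrained bilinear problems of bounded norm and $1\le K\le N$, we determine the best worst-case residual of the $N$-th state up to absolute constants.

- It is of order $(KN^2)^{-1/3}$. Thus, at Antipin's gain $K=1$, the exponent $1/2$ can be raised to $2/3$ and no further.
- If the final distance to the saddle point may be at most $B$ times the initial one, the order is $\max\{(KBN)^{-1/2},(KN^2)^{-1/3}\}$.
- The order is $(KN)^{-1/2}$ if the two variables are treated alike, or if the process is monotone in norm on Antipin's class of nondifferentiable functions.

The upper bound $N^{-1/2}$ for the proximal method is classical [2]. Lower bounds of this order were proved for extragradient with bounded steps and for linear schemes with constant coefficients and finite memory [3, 4]. Faster methods give up one of the two features above. Anchoring attains $1/N$ [5–7], but in our terms it has gain of order $N$. Shugart and Altschuler [8] use negative steps. Wu, Zheng, Cai and Luo [9] accelerate extragradient on biaffine problems by long steps with unbounded look-ahead. They also meet the exponent $2/3$, for a scheme that treats the variables alike, and their lower bound concerns that scheme. To our knowledge, neither a sharp lower bound for arbitrary nonnegative memory nor acceleration with nonnegative weights at bounded gain has been published.

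**Processes with a Bounded Gain.** Let $L(x,p)$ be a finite convex-concave function with a saddle point $v^*$, and write $v=(x,p)$. As in [1], let $|L|$ be the least constant such that

$$|L(x+h,p+k)-L(x,p+k)-L(x+h,p)+L(x,p)|\le |L|\,|h|\,|k|. \tag{1}$$

For a biaffine function, that is, $\langle Ax,p\rangle$ plus affine terms, $|L|=\|A\|$. A differential system can be sped up by a change of time, so we study iterative processes and count proximal operations. We rescale $L$ so that the largest admissible proximal parameter is $1$.

At step $k=0,1,\dots$, a *process of gain $K$* chooses $\alpha_k\in(0,1]$ and makes one call:

$$
\begin{aligned}
z^k&=\operatorname{argmin}_z\{\tfrac12|z-x'|^2+\alpha_kL(z,p'')\}, & a^k&=(z^k-x')/\alpha_k,\\
y^k&=\operatorname{argmax}_y\{-\tfrac12|y-p'|^2+\alpha_kL(x'',y)\}, & b^k&=(y^k-p')/\alpha_k .
\end{aligned}\tag{2}
$$

The points $x',x''$ and $p',p''$ have the respective forms

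$$x^k+\sum_{i<k}\gamma_ia^i,\qquad p^k+\sum_{i<k}\gamma_ib^i,\qquad \sum_i|\gamma_i|\le K, \tag{3}$$

each with its own coefficients. This is control by residuals. The process may also put $x''=z^k$, or $p''=y^k$, or both, which is control by derivative. It then selects the next state $v^{k+1}$.

The process is *positive* if

$$x^{k+1}=x^k+\sum_{i\le k}h_{ki}a^i,\qquad p^{k+1}=p^k+\sum_{i\le k}h'_{ki}b^i,\qquad h_{ki},h'_{ki}\ge0. \tag{4}$$

The iterative analogs of Antipin's systems with derivative, residual and mixed control are positive processes of gain $1$, with one or two calls per iteration. They remain so after any positive relaxation or the addition of nonnegative momentum.

Let $J(v)$ be the result $(z,y)$ of the call with $(x',p')=v$, $\alpha_k=1$ and both controls by derivative. We measure accuracy by

$$\operatorname{res}(v)=|J(v)-v|,$$

the speed of the derivative-controlled system of [1]. For biaffine $L$ with $|L|\le1/2$, we have $v-J(v)=(I+G)^{-1}(\nabla_xL,-\nabla_pL)$, where $G$ is skew-symmetric and $\|G\|\le1/2$. Hence

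$$\tfrac12|\nabla L(v)|\le\operatorname{res}(v)\le|\nabla L(v)|. \tag{5}$$

The normalization $|L|\le1/2$ satisfies all the parameter restrictions of [1]. Below, $N\ge K\ge1$ are integers, and $c,C$ denote positive absolute constants.

**Processes with Separate Weights.** For $1\le B\le\infty$ put

$$B_0=\min\{B,(N/K)^{1/3}\},\qquad \varepsilon=(KB_0N)^{-1/2}=\max\{(KBN)^{-1/2},(KN^2)^{-1/3}\}. \tag{6}$$

**Theorem 1.** *For every $N,K,B$ there are a finite-dimensional function $L=\langle Sx,p\rangle$, with $|L|\le1/2$ and unique saddle point $0$, and a point $v^0\neq0$ with the following property. Every run of a positive process of gain $K$ from $v^0$ for which $|v^N|\le B|v^0|$ satisfies*

$$\operatorname{res}(v^N)\ge c\,\varepsilon\,|v^0|.$$

Theorem 1 is proved in Appendix 2. The bound holds for every choice of the coefficients, so they may be random or chosen with full knowledge of $S$. For $B=\infty$, nothing is assumed about the size of the trajectory.

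The proof rests on a comparison lemma, given in Appendix 1. In a complex sector, the transfer functions of a positive recursion with memory are dominated by those of a memoryless alternating recursion. Harmonic measure then carries this information to the imaginary axis, in the spirit of Bode's integral constraints in feedback theory [10].

**Theorem 2.** *For every $N,K,B$ there is a positive process of gain $K$, with coefficients fixed in advance and no control by derivative, with the following property. For every biaffine $L$ with $|L|\le1/2$ and a saddle point $v^*$, and every $v^0$,*

$$\operatorname{res}(v^N)\le C\varepsilon\,|v^0-v^*|,\qquad \max_{k\le N}|v^k-v^*|\le CB_0\,|v^0-v^*|.$$

Theorem 2 is proved in Appendix 3. The process gradually unbalances the steps of the two variables, damps the oscillations in the unbalanced state, and then restores the balance.

**Symmetric and Monotone Processes.** A positive process is *symmetric* if it uses the same coefficients and the same kind of control for $x$ and $p$ in (2)–(4).

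Antipin's theorems assert convergence that is monotone in norm. Accordingly, consider a process whose choices are functions of $v^0$ and the answers received. We call it *monotone* if

$$|v^{k+1}-v^*|\le|v^k-v^*|$$

for all $k$, all convex-concave $L$ with $|L|\le1/2$, and all saddle points $v^*$ of $L$. A monotone process is not assumed to have the form (4).

**Theorem 3.** *Consider either (a) the symmetric positive processes of gain $K$, or (b) the monotone processes of gain $K$. In each case there are a function $L=\langle Sx,p\rangle$, with $|L|\le1/2$ and unique saddle point $0$, and a point $v^0\ne0$ such that every process of the class satisfies*

$$\operatorname{res}(v^N)\ge c\,(KN)^{-1/2}|v^0|.$$

**Theorem 4.** *There is a symmetric, positive and monotone process of gain $K$, using control by derivative, such that for every finite convex-concave $L$ with a saddle point $v^*$ and every $N\ge K$,*

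$$\operatorname{res}(v^N)\le\sqrt6\,(KN)^{-1/2}|v^0-v^*|.$$

These theorems are proved in Appendix 4. Theorem 1 is therefore sharp for every $B$: apply Theorem 2 with $B/C$ if $B\ge C$, and Theorem 4 otherwise. At bounded gain, a positive process can improve on the order $N^{-1/2}$ only by treating the variables differently and, on some problems, ending far from the saddle point.

The lower bounds concern the state $v^N$, not averages of states, and the dimension of the examples depends on the parameters. We do not know whether Theorem 2 extends beyond biaffine functions.

## Appendix 1

Put $\kappa=K+1$. For complex $s$, consider the recursion with $X_0=P_0=1$ and

$$
\begin{aligned}
\hat X_k&=X_k+s\sum_{i\le k}\gamma_{ki}\hat P_i, & X_{k+1}&=X_k+s\sum_{i\le k}h_{ki}\hat P_i,\\
\hat P_k&=P_k+s\sum_{i\le k}\gamma'_{ki}\hat X_i, & P_{k+1}&=P_k+s\sum_{i\le k}h'_{ki}\hat X_i,
\end{aligned}\tag{A1.1}
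$$

for $0\le k<N$. Here $h,h'\ge0$, the sums $\sum_i|\gamma_{ki}|$ and $\sum_i|\gamma'_{ki}|$ are at most $\kappa$, and $\gamma_{kk},\gamma'_{kk}\in[0,1]$. Step $k$ introduces the denominator $1-\gamma_{kk}\gamma'_{kk}s^2$, so all these functions are analytic for $|s|<1$. In the symmetric case $h=h'$, $\gamma=\gamma'$, we have $X_k=P_k$.

Fix $0<\theta\le1/(10\kappa)$. Let $\lambda_k,\lambda'_k$ be the values of $X_k(\theta),P_k(\theta)$ when all $\gamma,\gamma'$ are replaced by zero. These sequences are nondecreasing. Put

$$T=\sum_{k,i}(h_{ki}+h'_{ki}),\qquad \tau_\theta=\theta^{-1}\log(\lambda_N\lambda'_N).$$

Since $\lambda_N,\lambda'_N\le e^{T\theta}$, we have $\tau_\theta\le2T$.

Define the comparison polynomials by $\tilde X_0=\tilde P_0=1$ and

$$
\begin{aligned}
\tilde X_{k+1}&=\tilde X_k+g_ks\tilde P_k, & g_k&=\textstyle\sum_ih_{ki}\lambda'_i/\lambda'_k,\\
\tilde P_{k+1}&=\tilde P_k+g'_ks\tilde X_{k+1}, & g'_k&=\textstyle\sum_ih'_{ki}\lambda_i/\lambda_{k+1}.
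\end{aligned}
$$

Then $\tilde X_k(\theta)=\lambda_k$ and $\tilde P_k(\theta)=\lambda'_k$. For $\operatorname{Re}s\ge0$, neither half-step decreases $\operatorname{Re}(\overline{\tilde X}\tilde P)$. Therefore

$$|\tilde X_N(s)\tilde P_N(s)|\ge1\qquad(\operatorname{Re}s\ge0). \tag{A1.2}$$

Let $\Sigma=\{s:|s|\ge2\theta,\ |\arg s|\le\pi/12\}$.

**Lemma 1.** *Let $s\in\Sigma\cup\{\theta\}$.*

*(a) The sequences $|\tilde X_k|/\lambda_k$ and $|\tilde P_k|/\lambda'_k$ are nondecreasing, and $|\arg(\tilde X/\tilde P)|\le\pi/12$ after every half-step. Moreover, $\log|\tilde X_N\tilde P_N|\le2\tau_\theta|s|$.*

*(b) If complex sequences satisfy*

$$Y_{k+1}=Y_k+s\sum_{i\le k}h_{ki}Z_i+e_k,\qquad Z_{k+1}=Z_k+s\sum_{i\le k}h'_{ki}Y_i+e'_k,$$

*then*

$$\max\left\{\Big|\frac{Y_k}{\tilde X_k}\Big|,\Big|\frac{Z_k}{\tilde P_k}\Big|\right\}\le|Y_0|+|Z_0|+\sum_{j<k}\left(\Big|\frac{e_j}{\tilde X_{j+1}}\Big|+\Big|\frac{e'_j}{\tilde P_{j+1}}\Big|\right).$$

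**Proof.** Put $\zeta=s/\theta$, and let $U=\tilde X/\lambda$ and $V=\tilde P/\lambda'$ denote the current normalized values. The first half-step replaces $U$ by

$$U_+=(1-\beta)U+\beta\zeta V,\qquad \beta=1-\lambda_k/\lambda_{k+1}\in[0,1).$$

Let $\mathcal Y$ and $\mathcal Z$ be the convex hulls of the values $Y_i/\lambda_i$ and $Z_i/\lambda'_i$ generated so far. If $e_k=0$, this half-step adds to $\mathcal Y$ a point

$$\xi_+=(1-\beta)\xi_0+\beta\zeta\eta_0,\qquad \xi_0\in\mathcal Y,\quad\eta_0\in\mathcal Z.$$

The second half-step has the same form with the roles exchanged, so we need only examine the first. For $\zeta=1$ we have $U=V=1$ and the lemma is immediate. Let $|\zeta|\ge2$ and $\varphi=|\arg\zeta|\le\pi/12$.

(a) The sector $|\arg z|\le\varphi$ is a convex cone that contains $\zeta$ and is invariant under inversion. Hence it always contains $U/V$.

Put $d=\zeta V-U$ and $d^*=\zeta U-V$. Initially $d=d^*\ne0$, and the half-step gives

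$$d_+=(1-\beta)d,\qquad d^*_+=d^*+\beta\zeta d.$$

Thus $d^*/d$ stays in the same sector. Now

$$\frac Ud=\frac{1+\zeta d^*/d}{\zeta^2-1},\qquad \frac V{\zeta d}=\frac{1+d^*/(\zeta d)}{\zeta^2-1}.$$

The arguments of both ratios have modulus at most $4\varphi+\arcsin\frac14<\pi/2$. Consequently,

$$\operatorname{Re}(\bar Ud)\ge0,\qquad \operatorname{Re}(\zeta\bar Vd)\ge0. \tag{A1.3}$$

Since $U_+=U+\beta d$, it follows that $|U_+|\ge|U|$.

A half-step multiplies $\max\{|U|,|V|\}$ by at most $1+\beta(|\zeta|-1)$. The sum of all the $\beta$ is at most $\theta\tau_\theta$. Hence $\log|\tilde X_N\tilde P_N|\le(2|\zeta|-1)\theta\tau_\theta$, which completes (a).

(b) Put $[z]=\operatorname{Re}z+\tan(2\varphi)|\operatorname{Im}z|$. This function is sublinear and invariant under conjugation. It satisfies

$$\operatorname{Re}(\zeta^2z)\le\operatorname{Re}(\zeta^2)\,[z],\qquad [\zeta^2z]\le\frac{|\zeta|^2|z|}{\cos2\varphi}\le(2\operatorname{Re}\zeta^2-1)|z|. \tag{A1.4}$$

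Consider the following inequalities, for all $\xi,\xi_1\in\mathcal Y$ and $\eta,\eta_1\in\mathcal Z$:

$$
\begin{aligned}
[\bar\xi\xi_1]&\le|U|^2, & [\bar\eta\eta_1]&\le|V|^2,\\
\operatorname{Re}(\zeta\bar\xi\eta)&\le\operatorname{Re}(\zeta\bar UV), & \operatorname{Re}(\zeta\bar\eta\xi)&\le\operatorname{Re}(\zeta\bar VU),\\
[\zeta\bar\xi\eta]&\le2\operatorname{Re}(\zeta\bar UV)-|U|^2, & [\zeta\bar\eta\xi]&\le2\operatorname{Re}(\zeta\bar VU)-|V|^2 .
\end{aligned}\tag{A1.5}
$$

We claim that an unforced half-step preserves them. Note that $2\operatorname{Re}(\zeta\bar UV)-|U|^2=|\zeta V|^2-|d|^2$. By this identity and (A1.3), none of the six right-hand sides decreases. They are positive initially, and so remain positive.

The left-hand sides are convex in each argument. It therefore suffices to check the inequalities containing $\xi_+$. Using (A1.4) and (A1.5), we obtain

$$
\begin{aligned}
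|\xi_+|^2&\le(1-\beta)^2|U|^2+2\beta(1-\beta)\operatorname{Re}(\zeta\bar UV)+\beta^2|\zeta V|^2=|U_+|^2,\\
[\bar\xi\xi_+]&\le(1-\beta)|U|^2+\beta\big(2\operatorname{Re}(\zeta\bar UV)-|U|^2\big)=|U_+|^2-\beta^2|d|^2,\\
\operatorname{Re}(\zeta\bar\xi_+\eta)&\le(1-\beta)\operatorname{Re}(\zeta\bar UV)+\beta|\zeta V|^2=\operatorname{Re}(\zeta\bar U_+V),\\
[\zeta\bar\xi_+\eta]&\le|\zeta V|^2-(1-\beta)|d|^2\le|\zeta V|^2-|d_+|^2,\\
\operatorname{Re}(\zeta\bar\eta\xi_+)&\le(1-\beta)\operatorname{Re}(\zeta\bar VU)+\beta\operatorname{Re}(\zeta^2)|V|^2=\operatorname{Re}(\zeta\bar VU_+),\\
[\zeta\bar\eta\xi_+]&\le(1-\beta)\big(2\operatorname{Re}(\zeta\bar VU)-|V|^2\big)+\beta(2\operatorname{Re}\zeta^2-1)|V|^2\\
&=2\operatorname{Re}(\zeta\bar VU_+)-|V|^2 .
\end{aligned}
$$

This proves the claim.

By linearity, it is enough to prove (b) when exactly one of $Y_0$, $Z_0$, $e_j/\tilde X_{j+1}$, $e'_j/\tilde P_{j+1}$ is nonzero and has modulus $1$. Just after this datum enters, we have, up to exchanging the roles, $\mathcal Z=\{0\}$ and $\mathcal Y\subseteq\operatorname{conv}\{0,\xi\}$ with $|\xi|=|U|$. Thus (A1.5) holds at that moment, and hence ever after. Its first line gives the required bound. The lemma is proved.

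Let $\Gamma=[-i/2,i/2]$, and let $\nu_t$ be the harmonic measure of $\overline{\mathbb C}\setminus\Gamma$ at the point $t$. Write $\|F\|_t^2=\int_\Gamma|F|^2d\nu_t$. We use the standard properties of harmonic measure [11].

**Lemma 2.** *Put $\tau=2T$; in the symmetric case one may put $\tau=\tau_\theta$ instead. If $\kappa\tau\theta^2\le1/100$, then*

$$X_N(\theta)P_N(\theta)\ge\tfrac14e^{\theta\tau_\theta},\qquad \|sX_N\|_\theta\,\|sP_N\|_\theta\ge c\theta^2 .$$

**Proof.** Put $\rho=1/(2\kappa)$, $X_i^\#=\max_{j\le i}|X_j|$ and $P_i^\#=\max_{j\le i}|P_j|$. For $|s|\le\rho$, (A1.1) gives

$$\max_{j\le i}|\hat X_j|+\max_{j\le i}|\hat P_j|\le2(X_i^\#+P_i^\#).$$

Hence

$$|\hat X_i-X_i|,\ |\hat P_i-P_i|\le2\kappa|s|(X_i^\#+P_i^\#). \tag{A1.6}$$

*The effect of the controls.* Let $s\in\Sigma\cup\{\theta\}$ with $|s|\le\rho$. We apply Lemma 1(b) with

$$e_k=s\sum_ih_{ki}(\hat P_i-P_i),\qquad e'_k=s\sum_ih'_{ki}(\hat X_i-X_i).$$

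Let $m_k$ be the largest of $|X_j/\tilde X_j|$ and $|P_j/\tilde P_j|$ for $j\le k$. Then

$$|e_k|\le2\kappa|s|^2m_k\sum_ih_{ki}(|\tilde X_i|+|\tilde P_i|).$$

By Lemma 1(a), $|\tilde X_i|\le|\tilde X_{k+1}|$, and the angle between $s\tilde P_k$ and $\tilde X_k$ is at most $\pi/6$. The same lemma therefore gives

$$|s|\sum_ih_{ki}|\tilde P_i|\le g_k|s\tilde P_k|\le2(|\tilde X_{k+1}|-|\tilde X_k|)\le2|\tilde X_{k+1}|\log\Big|\frac{\tilde X_{k+1}}{\tilde X_k}\Big|.$$

Analogous estimates hold for $e'_k$. Thus $|e_k/\tilde X_{k+1}|+|e'_k/\tilde P_{k+1}|\le\delta_km_k$, where

$$\sum_k\delta_k\le2\kappa|s|^2(T+4\tau_\theta).$$

In the symmetric case $X_i^\#=P_i^\#$, so $|\tilde X_i|+|\tilde P_i|$ may be replaced by $2|\tilde P_i|$ in the bound for $e_k$, and by $2|\tilde X_i|$ in the bound for $e'_k$. This gives $\sum\delta_k\le16\kappa\tau_\theta|s|^2$. In both cases $\sum\delta_k\le16\kappa\tau|s|^2$, and Gronwall's inequality yields

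$$m_N\le2+\sum_{k<N}\delta_km_k\le2e^{16\kappa\tau|s|^2}. \tag{A1.7}$$

At $s=\theta$, apply Lemma 1(b) to $X_k-\lambda_k$ and $P_k-\lambda'_k$. Both relative errors are at most $2(e^{0.16}-1)<1/2$. This proves the first assertion.

*Boundary estimates.* Put

$$f=\frac{X_NP_N}{\tilde X_N\tilde P_N},\qquad \Omega=\{\operatorname{Re}s>0,\ |s|<\rho\}\setminus\Sigma,\qquad I=[-i\rho,i\rho].$$

By (A1.2), $f$ is analytic near the closed half-disc. We have $f(\theta)\ge1/4$, and we claim that

$$|f(s)|\le4e^{36\kappa\tau|s|^2}\le4e^{|s|^2/\theta^2}\qquad(s\in\partial\Omega\setminus I). \tag{A1.8}$$

On $\partial\Sigma$ this follows from (A1.7). On the arc $|s|=\rho$, replace $\gamma,\gamma'$ by their moduli. The Taylor coefficients of the resulting functions majorize those of $X_N,P_N$. Applying (A1.7) to the new recursion at $\rho\in\Sigma$ gives

$$|X_N(s)P_N(s)|\le4e^{32\kappa\tau\rho^2}\tilde X_N(\rho)\tilde P_N(\rho)\le4e^{32\kappa\tau\rho^2+2\tau\rho}=4e^{36\kappa\tau\rho^2}.$$

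Together with (A1.2), this proves (A1.8).

*Passage to the imaginary axis.* Let $\mu$ be the harmonic measure of $\Omega$ at $\theta$. The function

$$H(s)=\operatorname{Re}\big(4s\sqrt{4\theta^2-s^2}-s^2\big)+8\theta^2$$

is harmonic in $\Omega$, continuous on $\overline\Omega$, and invariant under conjugation. For $s=a+ib\in\Omega$ with $b\ge0$, the root equals $a'-ib'$, where $a',b'\ge0$ and $a'b'=ab$. Hence $aa'+bb'\ge2ab$, and

$$H(s)\ge|s|^2+8ab-2a^2+8\theta^2\ge|s|^2,$$

because either $a\le2\theta$ or $b\ge a/4$. Therefore $\int|s|^2d\mu\le H(\theta)<14\theta^2$.

Now let $u=\log|4s^2f(s)/(s+\theta)^2|$. This function is subharmonic, and $u(\theta)\ge-\log4$. By (A1.8),

$$\int_Iu\,d\mu\ge-\log4-\log16-14>-19.$$

Since $\Omega$ contains the half-disc of radius $2\theta$, we have $\mu(I)\ge c$. Jensen's inequality then gives $\int_Ie^u d\mu\ge c$. On $I$ we have $\mu\le\nu_\theta$ by monotonicity in the domain, and $e^u\le4\theta^{-2}|sX_N|\,|sP_N|$ by (A1.2). The Cauchy–Schwarz inequality gives the second assertion. The lemma is proved.

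## Appendix 2

Let $\mathcal R$ be the set of functions $\Pi(s)/\prod_{k<N}(1-q_ks^2)$, where $q_k\in[0,1]$ and $\Pi$ is a real polynomial of degree at most $3N$. By induction in (A1.1), the functions $1,s\hat X_i,s\hat P_i$ with $i<k$ have numerators of degree at most $2k$ over the denominator $\prod_{i<k}(1-\gamma_{ii}\gamma'_{ii}s^2)$. Hence $\mathcal R$ contains $X_N$, $P_N$, $X_N+P_N$, and their products with $s$.

The next estimate is of Bernstein–Walsh type.

**Lemma 3.** *For $F\in\mathcal R$ and $0<t\le1/8$,*

$$|F(te^{i\varphi})|\le e^{24Nt}\sqrt{2/|\cos\varphi|}\;\|F\|_t .$$

*In particular, for $t_1=1/(8N)$ we have $|F'(0)|\le CN\|F\|_{t_1}$ and $|F''(0)|\le CN^2\|F\|_{t_1}$.*

**Proof.** The map $s=(w^{-1}-w)/4$ takes the unit disc conformally onto $\overline{\mathbb C}\setminus\Gamma$. As a function of $w$, $F$ has at most $3N$ poles in the disc, all in $[-1/4,1/4]$.

If $|s|=t$, then $1-|w|\le2t$. The Blaschke factor of a pole $q$ therefore has modulus at least

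$$\frac{|w|-|q|}{1-|q||w|}\ge1-4t\ge e^{-8t}.$$

Multiplying $F$ by these factors and using subharmonicity, we obtain $|F(s)|\le e^{24Nt}\|F\|_s$.

Harnack's inequality in the two half-planes, together with $\nu_{-t}=\nu_t$, gives $\nu_s\le2\nu_t/|\cos\varphi|$ for $s=te^{i\varphi}$. This proves the first estimate. Its right-hand side is integrable in $\varphi$, so Cauchy's formula gives the other two. The lemma is proved.

**Proof of Theorem 1.** Put

$$\theta=(100\,\kappa C_1B_0N)^{-1/2},$$

where $C_1\ge2$ is a sufficiently large absolute constant. Then $\kappa\theta\le1/10$. Let $\nu=(\nu_\theta+\nu_{t_1})/2$.

The functions in $\mathcal R$ whose numerators have coefficient vectors of unit length form a compact subset of $C(\Gamma)$. On this subset, $\int|F|^2d\nu$ is bounded away from zero. A sufficiently fine discretization of $\nu$ therefore gives a finitely supported probability measure $\nu'$ on $\Gamma\setminus\{0\}$, symmetric about $0$, such that

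$$\int|F|^2d\nu\le2\int|F|^2d\nu'\qquad(F\in\mathcal R).$$

For each pair of atoms $\pm i\omega_j$, take the block $\begin{pmatrix}0&-\omega_j\\ \omega_j&0\end{pmatrix}$, and let $S$ be the direct sum of these blocks. Let $\psi$ be a unit vector whose $j$-th block has squared norm $\nu'(\{\pm i\omega_j\})$. Then $|F(S)\psi|^2=\int|F|^2d\nu'$, so

$$\|F\|_\theta,\ \|F\|_{t_1}\le2|F(S)\psi|\qquad(F\in\mathcal R). \tag{A2.1}$$

Take $L=\langle Sx,p\rangle$ and $x^0=p^0=\psi$. Since $S^\top=-S$, a call returns $a^k=Sp''$ and $b^k=Sx''$. Fix a run, so that its coefficients are fixed numbers. Equations (2)–(4) become (A1.1) with $S$ in place of $s$, where $\hat X_k,\hat P_k$ represent $x'',p''$. Control by derivative contributes the diagonal coefficient $\alpha_k$. Thus

$$x^N=X_N(S)\psi,\qquad p^N=P_N(S)\psi.$$

We may assume that $\operatorname{res}(v^N)\le\varepsilon$. For $E=X_N+P_N$, (A1.1) gives $E'(0)=T$ and $(sE)''(0)=2T$. By Lemma 3, (A2.1) and (5),

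$$T\le C\min\{BN,\varepsilon N^2\}\le CB_0N.$$

The last inequality holds because $\varepsilon N^2=B_0N$ whenever $B_0<B$.

The constant $C$ here does not depend on $C_1$. For large $C_1$ we therefore have $2\kappa T\theta^2\le1/100$. Lemma 2 and (A2.1) yield $|Sx^N|\,|Sp^N|\ge c\theta^2$. Since $\theta\ge c\varepsilon$, inequality (5) completes the proof.

## Appendix 3

**Proof of Theorem 2.** It suffices to obtain the stated estimates with at most $26N$ calls. One then replaces $N$ by $N'=\lfloor N/26\rfloor$ and $K$ by $\min\{K,N'\}$, which changes only the constants, and keeps the final state fixed. For $N<26$ the process need not move.

Translate $v^*$ to the origin and use the singular value decomposition. Components in the kernels do not move, so it suffices to treat $L=\omega xp$ with $0<\omega\le1/2$. A call supplies $-\omega p''$ and $\omega x''$.

Let $m$ be the least odd integer with $m\ge3KB_0$, and put

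$$k_0=\lceil N/\sqrt{B_0}\rceil,\qquad n=\lceil N/m\rceil+1.$$

Then $B_0/4\le(N/k_0)^2\le B_0$, $m\le5KB_0\le5N$, and $nm\le11N$.

*First stage.* For $k=k_0,\dots,N-1$, perform

$$x_{k+1}=x_k-\frac{k_0^2}{k(k+1)}\,\omega p_k,\qquad p_{k+1}=p_k+\frac{(k+1)^2}{k_0^2}\,\omega x_{k+1}, \tag{A3.1}$$

starting from $(x_{k_0},p_{k_0})=v^0$. This is a discrete form of the conical horn of acoustics [12].

Introduce the scaled state $V_k=(u_k,r_k)=(kx_k/k_0,\ k_0p_k/k)$. Then

$$u_{k+1}=\frac{k+1}{k}u_k-\omega r_k,\qquad r_{k+1}=\frac k{k+1}r_k+\omega u_{k+1}.$$

The matrix $G_{lk}$ taking $V_k$ to $V_l$, for $l\ge k$, has determinant $1$. We claim that

$$\|G_{lk}\|\le C\min\{l/k,\ 1+1/(k\omega)\}. \tag{A3.2}$$

Step $j$ multiplies the maximum norm by at most $(1+\omega)^2(j+1)/j$. This proves (A3.2) for $\omega\le1/l$.

For $\omega\ge1/l$, put $w_k=r_k-u_k/(k\omega)$. The recursion becomes

$$u_{k+1}=u_k-\omega w_k,\qquad w_{k+1}=w_k+\omega u_{k+1},$$

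which preserves $u^2+w^2-\omega uw$. Hence $\|G_{lk}\|\le C(1+1/(k\omega))(1+1/(l\omega))$, and (A3.2) follows again.

*Second stage.* Keeping $x$ fixed, put $p_{-1}=p_0=p$. For $j=0,\dots,(m-3)/2$, perform

$$p_{j+1}=p_j+\frac{2j-1}{2j+3}(p_j-p_{j-1})+\frac{4(2j+1)}{K(2j+3)}\,\omega(x-K\omega p_j). \tag{A3.3}$$

This is a semi-iteration of Chebyshev type [13]. Each step uses two calls: one finds $a=-\omega p_j$, and the other has $x''=x+Ka$. The momentum term vanishes for $j=0$ and has a positive coefficient afterwards, so (A3.3) has the form (4).

Put $y=K\omega p$ and $\omega=\sin\phi$. The three-term recurrence for sines shows that $y_j-x=D_j(y_0-x)$, where

$$D_j=\frac{\sin(2j+1)\phi}{(2j+1)\sin\phi}=\frac1{2j+1}\sum_{|l|\le j}\cos2l\phi .$$

For $2j+1\le m$, it follows that

$$0\le1-D_j\le\min\{2,m^2\omega^2/2\}\le m\omega. \tag{A3.4}$$

A *block* consists of two runs of (A3.3) followed by the step $x\leftarrow x-K\omega p$. It uses at most $2m$ calls. With $q=D_{(m-1)/2}^2$, it acts by

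$$x_+=q(x-y),\qquad y_+=qy+(1-q)x .$$

The second stage consists of $n$ blocks.

Assume $q>0$; the estimates for $q=0$ follow by continuity. Put $\sigma=\sqrt{(1-q)/q}$. The identity $m^2\csc^2m\phi=\sum_{j=0}^{m-1}\csc^2(\phi+j\pi/m)$ gives

$$\sigma^2=\omega^2\sum_{j=1}^{m-1}\csc^2(\phi+j\pi/m)\ge m^2\omega^2/\pi^2, \tag{A3.5}$$

because one of these angles is within $\pi/m$ of a multiple of $\pi$.

A block multiplies the length of $(x,y/\sigma)$ by exactly $\sqrt q$. By (A3.4), $1-q\le m^2\omega^2$. Together with (A3.5), this gives

$$\Big|\frac y\sigma\Big|\le\pi\Big|\frac{Kp}m\Big|,\qquad \Big|\frac{Kp_+}m\Big|=\frac{|y_+|}{m\omega}\le\frac{\sqrt{1-q}}{m\omega}\,|(x,y/\sigma)|\le|(x,y/\sigma)|.$$

Thus $j\ge1$ blocks have operator norm at most $Cq^{(j-1)/2}$ in the coordinates $(x,Kp/m)$. By (A3.4), an incomplete block has norm at most $C$ in these coordinates. The same bounds hold in the coordinates $V_N$, since $m/K$ and $(N/k_0)^2$ are comparable.

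Finally, $q=(1+\sigma^2)^{-1}$, so (A3.5) and Bernoulli's inequality give

$$\omega q^{(n-1)/2}\le\frac{\pi}{m\sqrt{n-1}}\le\frac\pi{\sqrt{mN}}\le C\varepsilon. \tag{A3.6}$$

*Third stage.* Perform the elementary steps of (A3.1) in reverse order, with the same positive weights. Each is a shear $M$ satisfying $M=\Delta M^{-1}\Delta$, where $\Delta=\operatorname{diag}(1,-1)$. Hence the passage from level $N$ to level $k$ has the scaled matrix $\Delta G_{Nk}^{-1}\Delta$. Its norm is $\|G_{Nk}\|$, because $G_{Nk}$ is a $2\times2$ matrix of determinant $1$.

The three stages use at most $4N+2nm\le26N$ calls. By (A3.2), the final state $v$ satisfies

$$\omega|v|\le C\omega g^2q^{(n-1)/2}|v^0|,\qquad g=\min\{N/k_0,\ 1+1/(k_0\omega)\}.$$

If $\omega\ge1/k_0$, then $g\le2$ and (A3.6) applies. Otherwise $\omega g^2\le2N/k_0^2\le2B_0/N\le2\varepsilon$. In both cases $|\nabla L(v)|\le C\varepsilon|v^0|$, and (5) gives the residual estimate.

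At level $k$, the length of the state is at most $k/k_0$ times that of the scaled state. Its ratio to $|v^0|$ is therefore at most

$$C(k/k_0)^2,\qquad C(N/k_0)^2,\qquad C(k/k_0)(N/k)(N/k_0)$$

in the three stages, respectively. Each bound is at most $CB_0$. States between two half-steps take their coordinates from adjacent states, so they satisfy the same bound. The theorem is proved.

## Appendix 4

**Proof of Theorem 3.** (a) Take the example of Appendix 2 with $B_0=1$. We may assume that $\operatorname{res}(v^N)\le\theta$. By the symmetric case of Lemma 2, it suffices to show that $\tau_\theta\le C_1N$.

At $s=\theta$, (A1.6) gives $|\hat X_i-X_i|\le0.4X_i^\#$. By induction, all $\hat X_i(\theta)$ are positive and $X_k(\theta)$ is nondecreasing.

Suppose that $\tau_\theta>C_1N$. Stop the recursion at a suitable step, and multiply the weights of that step by a common factor in $[0,1]$, so that $\tau_\theta=C_1N$ for the shortened recursion. Lemma 2 applies to it, and monotonicity in $k$ gives

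$$X_N(\theta)^2\ge\tfrac14e^{C_1N\theta}.$$

On the other hand, Lemma 3 for $sX_N$, with (A2.1) and (5), gives $X_N(\theta)\le Ce^{24N\theta}$. Hence $(C_1-48)N\theta\le C$, with $C$ independent of $C_1$. Since $N\theta\ge1/(15\sqrt{C_1})$, this is impossible for large $C_1$.

(b) Run a monotone process on the example of Theorem 1 for the parameters $2N$, $K+1$ and $B=1$. We show that

$$x^{k+1}-x^k\in\operatorname{cone}\{Sy^i:i\le k\},\qquad p^{k+1}-p^k\in\operatorname{cone}\{Sz^i:i\le k\}. \tag{A4.1}$$

We alter the function without changing the answers; a similar device is used in [14, Proposition 7.2]. Let $\langle w,Sy^i\rangle\ge0$ for all $i\le k$, and put

$$L_w(x,p)=\langle Sx,p\rangle-\max\{0,\langle Sw,p\rangle\}.$$

This function is convex-concave, has the same constant in (1), and has the saddle point $(w,0)$. The added term depends only on $p$, is nonpositive, and vanishes at each $y^i$. Hence calls $0,\dots,k$ have the same answers for $L_w$ as for $L$, and the process produces the same states $v^k,v^{k+1}$.

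Monotonicity gives $|v^{k+1}-(w,0)|\le|v^k-(w,0)|$. Replacing $w$ by $tw$ and letting $t\to\infty$, we obtain $\langle x^{k+1}-x^k,w\rangle\ge0$. Farkas' lemma gives the first inclusion in (A4.1). The second follows in the same way from the function $L+\max\{0,-\langle Sx,w\rangle\}$, which has the saddle point $(0,w)$.

After call $i$, insert an extra call with $x''=z^i$ and $p''=y^i$. It has gain at most $K+1$ and returns $Sy^i$ and $Sz^i$. By (A4.1), $v^N$ is then the final state of a positive run of gain $K+1$ with $2N$ calls. Monotonicity also gives $|v^N|\le|v^0|$, so Theorem 1 applies. The theorem is proved.

**Proof of Theorem 4.** We restart Halpern's iteration after every $K$ calls. The map $J$ is the resolvent of a maximal monotone operator, so $Q=2J-I$ is nonexpansive, and its fixed points are the saddle points. Place the origin at the current state and put

$$w_0=0,\qquad r_k=Qw_k-w_k,\qquad w_k=\frac k{k+1}Qw_{k-1}=\sum_{j=1}^k\frac j{k+1}\,r_{j-1}.$$

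The call at $w_j$ returns the residual $r_j/2$. Thus $w_k$ is a nonnegative combination of residuals with total weight $k$. The state stays fixed during the calls at $w_0,\dots,w_{K-1}$ and then moves to $w_K$. This process is symmetric and positive, and it has gain $K$.

We use the known potential for this iteration [5, 6],

$$\Psi_k=\tfrac12k(k+1)|r_k|^2-(k+1)\langle r_k,w_k\rangle .$$

Nonexpansiveness gives $|r_k-r_{k-1}|^2+2\langle r_k-r_{k-1},w_k-w_{k-1}\rangle\le0$. Since

$$w_k-w_{k-1}=r_{k-1}-\frac{w_k}k=\frac{kr_{k-1}-w_{k-1}}{k+1},$$

this inequality says that $\Psi_k\le\Psi_{k-1}$. As $\Psi_0=0$, we get $k|r_k|\le2|w_k|$. Hence $|w_{k+1}|\le(k+1)|w_k|/k$, and

$$\operatorname{res}(w_K)\le|w_k|/k\le|w_1|=\operatorname{res}(w_0)\qquad(1\le k\le K). \tag{A4.2}$$

For a saddle point $v^*$, the identity for the squared norm of a convex combination gives

$$(k+1)|w_k-v^*|^2\le|w_0-v^*|^2+k|w_{k-1}-v^*|^2-\frac{k+1}k|w_k|^2 .$$

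Summing over $k=1,\dots,K$ and using (A4.2), we obtain

$$|w_K-v^*|^2\le|w_0-v^*|^2-\tfrac13K(K+2)\operatorname{res}(w_K)^2 .$$

The process is therefore monotone. By (A4.2), the residual does not increase from cycle to cycle. Summing the last inequality over the $\lfloor N/K\rfloor\ge N/(2K)$ completed cycles gives $\operatorname{res}(v^N)^2\le6|v^0-v^*|^2/(KN)$. The theorem is proved.

## LITERATURE CITED

1. Antipin A.S., Controlled proximal differential systems for saddle problems, *Differential Equations*, 28, No. 11, 1498–1510 (1992).

2. Brézis H. and Lions P.-L., Produits infinis de résolvantes, *Israel J. Math.*, 29, 329–345 (1978).

3. Golowich N., Pattathil S., Daskalakis C., and Ozdaglar A., Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems, arXiv:2002.00057 (2020).

4. Golowich N., Pattathil S., and Daskalakis C., Tight last-iterate convergence rates for no-regret learning in multi-player games, arXiv:2010.13724 (2020).

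5. Lieder F., On the convergence rate of the Halpern-iteration, *Optimization Letters*, 15, 405–418 (2021).

6. Diakonikolas J., Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, *Proc. COLT* (2020).

7. Yoon T. and Ryu E.K., Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, *Proc. ICML* (2021).

8. Shugart H. and Altschuler J.M., Negative stepsizes make gradient-descent-ascent converge, arXiv:2505.01423 (2025).

9. Wu Y., Zheng W., Cai Y., and Luo H., Accelerating min-max optimization via power-law stepsizes, arXiv:2606.01764 (2026).

10. Freudenberg J.S. and Looze D.P., Right half plane poles and zeros and design tradeoffs in feedback systems, *IEEE Trans. Automatic Control*, 30, 555–565 (1985).

11. Ransford T., *Potential Theory in the Complex Plane*, Cambridge (1995).

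12. Webster A.G., Acoustical impedance, and the theory of horns and of the phonograph, *Proc. Nat. Acad. Sci. USA*, 5, 275–282 (1919).

13. Golub G.H. and Varga R.S., Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, *Numerische Mathematik*, 3, 147–168 (1961).

14. Jia Z., Shehu Y., and Yao Y., Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding, arXiv:2607.24643 (2026).
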